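# The number of PDE solves needed for hyperparameter marginalization in conditionally Gaussian linear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many forward and adjoint solves are needed to compute the hyperparameter posterior of a hierarchical Bayesian inverse problem with a linear forward map. The prior is conditionally Gaussian, with a mean and covariance that may depend on the hyperparameters in any way. The noise is Gaussian, with covariance known up to a hyperparameter-dependent scale. Let $d$ bound the effective dimension of the problem at fixed hyperparameters, let $J$ be the mutual information between the hyperparameters and the data, and let $q$ be the number of observations. We construct a randomized algorithm that uses $O(d+(1+J)^2/\varepsilon^2+\log q)$ solves in total. It returns the entire hyperparameter posterior with total variation error at most $\varepsilon$, on average over data drawn from the model. It needs no weakest prior, common low-rank subspace, smoothness in the hyperparameters, or condition number bound. For $d,J\ge1$ and small $\varepsilon$, we show that every adaptive algorithm needs $\Omega(d+J^2/\varepsilon^2)$ solves in the worst case. Only solves are counted, and all other computation is unrestricted.

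## 1. Introduction

The cost of a linear Gaussian inverse problem governed by a PDE is usually measured in forward and adjoint solves. Low-rank methods tie this cost to the number of directions in which the data outweigh the prior. With uncertain hyperparameters, there is one such problem for each hyperparameter value, and the informed directions change from one value to the next. Reilly and Stadler [23] showed that one precomputation can serve the whole family when a single reference prior is weaker than all the others. We ask how far such amortization can go. How many solves does it take to obtain the whole hyperparameter posterior, for an arbitrary family of priors?

### 1.1. Problem statement

Let $X$ be a separable Hilbert space and $A:X\to\mathbb R^q$ a bounded linear map. Consider the model

$$
\theta\sim\Pi,\qquad m\mid\theta\sim\mathcal N(\mu_\theta,\Gamma_\theta),\qquad y=Am+\sigma_\theta z,\qquad z\sim\mathcal N(0,I),\tag{1.1}
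$$

with $z$ independent of $(\theta,m)$. The hyperprior $\Pi$ is a probability measure on a standard Borel space. The mean $\mu_\theta$, the trace-class covariance $\Gamma_\theta\succeq0$ and the noise level $\sigma_\theta>0$ are arbitrary measurable functions of $\theta$. A fixed noise correlation matrix can be absorbed into $A$ and $y$.

Define

$$
\Sigma_\theta=\sigma_\theta^2I+A\Gamma_\theta A^*,\qquad K_\theta=\sigma_\theta^{-2}A\Gamma_\theta A^*,\qquad B_\theta=K_\theta(I+K_\theta)^{-1}=I-\sigma_\theta^2\Sigma_\theta^{-1}.
$$

Let $p_\theta$ be the density of $\mathcal N(A\mu_\theta,\Sigma_\theta)$ at $y$, and let $p=\int p_\theta\,d\Pi$. Our target is the hyperparameter posterior

$$
\Pi^y(d\theta)=\frac{p_\theta}{p}\,\Pi(d\theta).
$$

Two quantities govern the cost. The first is the *effective dimension* $d_\theta=\operatorname{tr}B_\theta$. The second is the mutual information between $\theta$ and $y$,

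$$
J=\mathbb E\,\mathrm{KL}(\Pi^y\,\|\,\Pi).
$$

This is information about the hyperparameters only. It can be far smaller than the information about the field $m$.

An algorithm knows $y$, $\Pi$ and the functions $\mu_\theta,\Gamma_\theta,\sigma_\theta$. It accesses $A$ only through *solves*, that is, applications of $A$ or $A^*$ to adaptively chosen vectors. It returns a probability measure $\hat\Pi$, which must be usable without further solves. Its error is $\mathbb E\|\hat\Pi-\Pi^y\|_{\rm TV}$. Here $A$ is fixed, and the expectation is over (1.1) and the randomness of the algorithm.

### 1.2. Related literature

At fixed $\theta$, the standard approach truncates the prior-preconditioned precision update [3], which is optimal among updates of a given rank [26]. Marginalization methods such as [11, 24] treat hyperparameters that only rescale the prior and the noise. The closest work to ours is [23], which allows nonlinear dependence. Its log-determinant error bound requires a weakest prior and lower bounds on the noise level and the prior precision. The precomputed rank is set by these extreme values. The quadratic term in $\log p_\theta$ is controlled by conjugate gradient (CG) iterations at each $\theta$, and [23] asks when these can be omitted.

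A second approach uses stochastic trace estimation. Chung et al. [6] combine it with preconditioned Lanczos iterations. Buser et al. [4] prove sample size bounds on compact hyperparameter sets under Lipschitz and spectral assumptions. Related methods for Gaussian processes appear in [27, 29], and [27] already compares probing error with statistical error. These methods apply the operator again at every new $\theta$.

Random projections of the data misfit are studied in [12, 16, 18]. The bias caused by inserting a sketch into a nonlinear matrix function is studied in [8, 19]. Lower bounds for matrix-vector algorithms for linear systems appear in [2, 7].

Several ingredients of our proof have earlier sources:

- We keep a gradient exact and sketch only a Hessian, as in the iterative Hessian sketch [20].
- Our kernel is a spherical average of random Fourier features [22]. It is also Finney's unbiased estimator of the exponential of a variance [10].
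- The resulting determinant estimator is a Bingham normalizing constant [15]. Its conditional average is the identity of [25] restricted to a random subspace.
- Our search over hyperparameters uses the affinity argument of Barron and Cover [1] and an index bound of the kind used in [17].
- Lemma 2.2 is related to the comparisons of scores with Hellinger distances in empirical Bayes theory [5, 13].

### 1.3. Contributions and limitations

Our main result, Theorem 4.2, applies to every model (1.1). For each integer $r\ge1$, an algorithm with at most $3r+2\lceil\log_2q\rceil$ solves achieves

$$
\mathbb E\|\hat\Pi-\Pi^y\|_{\rm TV}\le C\Big(\frac{1+J}{\sqrt r}+\Pi\{\theta:d_\theta>c_0r\}\Big),
$$

where $C$ and $c_0$ are universal constants. If $d_\theta\le d$ for all $\theta$, then $O(d+(1+J)^2/\varepsilon^2+\log q)$ solves give error $\varepsilon$. Thus the effective dimension is paid for once. It is not multiplied by the number of evaluations, the number of hyperparameters, or any function of the accuracy.

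Theorem 4.3 shows that this is worst-case optimal, up to constants and the additive $\log q$, for $d,J\ge1$ and small $\varepsilon$. To our knowledge, no earlier result gives such a bound for general families of priors. In Section 5 we show that $J=O(\log q)$ for a three-parameter Matérn model under any fixed hyperprior with finite logarithmic moments. We also treat linear quantities of interest and forward maps with a finite separable expansion in $\theta$.

These are results on the number of solves in exact arithmetic. The algorithm searches $e^{\sqrt r}$ candidate hyperparameters and evaluates integrals exactly, and our constants are large. We do not claim a speedup on examples of the size considered in [23]. The error is averaged over correctly specified data. The lower bound concerns returning the whole distribution, rather than a single sample from it.

## 2. Preliminaries

We collect some standard estimates and then prove the inequality through which $J$ enters.

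### 2.1. Notation and standard estimates

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Fix $\eta=2^{-20}$, and then a sufficiently small universal constant $c_0>0$. The letters $C,c$ denote positive universal constants that may change from line to line. Until Theorem 4.2, we assume that $r<q$ and that $r$ exceeds a sufficiently large universal constant.

A *sketch* is a matrix $G\in\mathbb R^{r\times q}$ with independent standard normal entries. We set $S=G/\sqrt r$. Computing $GA$ takes $r$ adjoint solves.

Let $\hat\Sigma$ be the sample covariance of $r$ independent $\mathcal N(0,\Sigma)$ vectors. By [14], for $1\le x\le r$, with probability at least $1-e^{-x}$,

$$
\|\hat\Sigma-\Sigma\|\le C\Big(\sqrt{\|\Sigma\|\operatorname{tr}\Sigma/r}+\operatorname{tr}\Sigma/r+\|\Sigma\|\sqrt{x/r}\Big).
$$

Taking $\Sigma=Y^\top Y$ gives, for small $c_0$,

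$$
\mathbb P\big(\|Y^\top(S^\top S-I)Y\|>\eta\big)\le e^{-cr}\qquad\text{if }\|Y\|\le2\text{ and }\|Y\|_F^2\le100c_0r.\tag{2.1}
$$

If $v\sim\mathcal N(b,B)$ with $B\preceq I$, and $0\le a\le1/4$, then

$$
\mathbb Ee^{a|v|^2}=\det(I-2aB)^{-1/2}e^{ab^\top(I-2aB)^{-1}b}\le e^{2a(\operatorname{tr}B+|b|^2)}.\tag{2.2}
$$

Finally, let $u,u'$ be independent uniform unit vectors in $\mathbb R^r$, and put $t=\langle u,u'\rangle$. The density of $t$ is proportional to $(1-t^2)^{(r-3)/2}$. Beta integrals give

$$
\mathbb Ee^{at}\le e^{a^2/(2r)}\quad(a\in\mathbb R),\qquad \mathbb E(1-t^2)^{-r/4}\le C.\tag{2.3}
$$

For $0\preceq B\preceq I$, the inequality $1-t^2x\ge(1-t^2)^x$ on $0\le x\le1$ gives

$$
\det(I-t^2B^2)^{-1/2}\le(1-t^2)^{-\|B\|_F^2/2}.\tag{2.4}
$$

### 2.2. Screening by effective dimension

A sketch can detect the hyperparameters for which it is too small. Put $W=K_\theta^{1/2}S^\top SK_\theta^{1/2}$ and $\tilde d_\theta=\operatorname{tr}W(I+W)^{-1}$. This number is computable from $GA$, because $W$ and $SK_\theta S^\top$ have the same nonzero eigenvalues. We say that $\theta$ *passes the screening* if $\tilde d_\theta\le2c_0r$.

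**Lemma 2.1.** *If $d_\theta\le c_0r$, then $\theta$ passes with probability at least $1-e^{-cr}$. If $d_\theta>32c_0r$, then it passes with probability at most $e^{-cr}$.*

*Proof.* By interlacing, changing one row of $G$ changes $\tilde d_\theta$ by at most one. By the bounded differences inequality, it suffices to show $\mathbb E\tilde d_\theta\le c_0r$ in the first case and $\mathbb E\tilde d_\theta\ge4c_0r$ in the second.

The first bound follows from concavity of $W\mapsto\operatorname{tr}W(I+W)^{-1}$.

For the second, let $K'=(8c_0r/d_\theta)B_\theta$, and define $W'$ from $K'$ in the same way. Then $K'\preceq K_\theta$ and $\|K'\|\le1/4$. Monotonicity and $x/(1+x)\ge x-x^2$ give

$$
\mathbb E\tilde d_\theta\ge\mathbb E\operatorname{tr}(W'-W'^2)=\operatorname{tr}K'-\Big(1+\frac1r\Big)\operatorname{tr}K'^2-\frac{(\operatorname{tr}K')^2}r\ge\frac12\operatorname{tr}K'=4c_0r.\qquad\square
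$$

### 2.3. Distance between two posterior draws

Define

$$
w_\theta=\Sigma_\theta^{-1}(y-A\mu_\theta)=\sigma_\theta^{-2}\big(y-A\,\mathbb E[m\mid\theta,y]\big),\qquad \ell_\theta=\log(p_\theta/p).
$$

We write $\theta_*$ for the hyperparameter that generated $y$, and abbreviate $p_{\theta_*}$ to $p_*$, and so on. Since $\mathbb E\ell_*=J$ and $\mathbb Ee^{-\ell_*}=1$, we have $\mathbb E|\ell_*|\le J+2$.

With $s=\min(\sigma_\theta,\sigma_{\theta'})$, set

$$
\rho(\theta,\theta')=s^2|w_\theta-w_{\theta'}|^2+s^4\|\Sigma_\theta^{-1}-\Sigma_{\theta'}^{-1}\|_F^2.
$$

The next lemma shows that plausible hyperparameters are close in this sense, however large the dimension is.

**Lemma 2.2.** *For all $\theta,\theta'$,*

$$
\int\sqrt{p_\theta p_{\theta'}}\;e^{\rho(\theta,\theta')/64}\,dy\le1.\tag{2.5}
$$

*Consequently,*

$$
\mathbb E\int\rho(\theta,\theta_*)\,\Pi^y(d\theta)\le64J.\tag{2.6}
$$

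*Proof.* Let $P=(\Sigma_\theta^{-1}+\Sigma_{\theta'}^{-1})/2$, so that $P\preceq s^{-2}I$. There is a symmetric $D$ with $\|D\|<1$ such that

$$
\Sigma_\theta^{-1}=P^{1/2}(I+D)P^{1/2},\qquad\Sigma_{\theta'}^{-1}=P^{1/2}(I-D)P^{1/2}.
$$

Let $\bar y$ be the point at which $w_\theta+w_{\theta'}=0$, and let $h$ be the value of $P^{-1/2}w_\theta$ there. Completing the square shows that $\sqrt{p_\theta p_{\theta'}}$ is $e^{-\beta}$ times the density of $\mathcal N(\bar y,P^{-1})$, where

$$
\beta=-\tfrac14\log\det(I-D^2)+\tfrac12h^\top(I-D^2)^{-1}h\ge\tfrac14\|D\|_F^2+\tfrac12|h|^2.
$$

At $y=\bar y+P^{-1/2}\zeta$ we have $w_\theta-w_{\theta'}=2P^{1/2}(h+D\zeta)$. Hence $\rho\le4|h+D\zeta|^2+4\|D\|_F^2$. By (2.2), the integral in (2.5) is at most

$$
\exp\big(-\beta+\tfrac3{16}\|D\|_F^2+\tfrac18|h|^2\big)\le1.
$$

Now draw $\theta$ from $\Pi^y$, independently of $\theta_*$ given $y$. The triple $(\theta,\theta_*,y)$ has density $p_\theta p_*/p$ with respect to $\Pi\otimes\Pi\otimes dy$. Integrating (2.5) therefore gives

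$$
\mathbb E\exp\big(\rho/64-(\ell_\theta+\ell_*)/2\big)\le1.
$$

Jensen's inequality yields (2.6). $\square$

## 3. Sketched approximation of the hyperparameter marginal

In this section $y$ and $\theta$ are fixed, and we often drop the subscript $\theta$. We construct an estimator of $p_\theta$ and identify the leading factor in its error.

### 3.1. The anchored likelihood

Fix a vector $w\in\mathbb R^q$, called the *anchor*, and put

$$
v=\sigma^{-1}(Am-y)+\sigma w.
$$

The likelihood of $m$ equals $L(m)e^{-|v|^2/2}$, where

$$
L(m)=(2\pi\sigma^2)^{-q/2}\exp\big(\langle w,Am-y\rangle+\sigma^2|w|^2/2\big).
$$

The vector $A^*w$ determines $L(m)$, and $GA$ determines $Gv$, for all $m$ and $\theta$. Under the conditional posterior of $m$,

$$
v\sim\mathcal N(b_\theta,B_\theta),\qquad b_\theta=\sigma_\theta(w-w_\theta).
$$

It remains to estimate $e^{-|v|^2/2}$ from $Gv$. For $\xi\in\mathbb R^r$, define

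$$
\Omega(\xi)=\mathbb E_u e^{i\langle u,\xi\rangle}=\prod_{k\ge1}\big(1-|\xi|^2/x_k^2\big).
$$

Here $x_1<x_2<\cdots$ are the positive zeros of the Bessel function of the first kind of order $r/2-1$. They satisfy $x_1>r/2-1$ and $\sum_kx_k^{-2}=1/(2r)$; see [28, Ch. 15].

Let $\omega(\xi)=\Omega(\xi)\mathbf 1\{|\xi|\le x_1\}$. The product formula gives

$$
0\le\omega(Gv)\le e^{-|Sv|^2/2}.\tag{3.1}
$$

Our estimator is

$$
\hat p_\theta=\int L(m)\,\omega(Gv)\,\mathcal N(\mu_\theta,\Gamma_\theta)(dm).
$$

By Bayes' rule,

$$
\hat p_\theta=p_\theta\,\hat R(b_\theta,B_\theta),\qquad \hat R(b,B)=\int e^{|v|^2/2}\omega(Gv)\,\mathcal N(b,B)(dv).\tag{3.2}
$$

The untruncated kernel has explicit moments. For a signed measure $\nu$ with $\int e^{|v|^2/2}d|\nu|<\infty$, put

$$
\mathcal R[\nu]=\int e^{|v|^2/2}\Omega(Gv)\,\nu(dv).
$$

**Lemma 3.1.** *For such measures, $\mathbb E\mathcal R[\nu]=\nu(\mathbb R^q)$ and*

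$$
\mathbb E\,\mathcal R[\nu]\mathcal R[\nu']=\mathbb E_t\iint\cosh\big(t\langle v,v'\rangle\big)\,\nu(dv)\,\nu'(dv').
$$

*Proof.* For fixed unit vectors $u,u'$,

$$
\mathbb E_G\,e^{i\langle u,Gv\rangle-i\langle u',Gv'\rangle}=e^{-|v|^2/2-|v'|^2/2+\langle u,u'\rangle\langle v,v'\rangle}.
$$

Taking $v'=0$ gives the mean. The second formula follows from Fubini's theorem and the symmetry of $t$. $\square$

### 3.2. The determinant term

For $0\preceq B\prec I$ and $K=B(I-B)^{-1}$, define

$$
R(B)=\mathcal R[\mathcal N(0,B)]=\det(I+K)^{1/2}\;\mathbb E_u\exp\big(-\tfrac12u^\top GKG^\top u\big).\tag{3.3}
$$

The spherical average in (3.3) is thus a positive unbiased estimator of $\det(I+K)^{-1/2}$. When $r$ is comparable to $\operatorname{tr}B$, the factor $R(B)$ can have fluctuations of order one. We show that it varies slowly with $B$ and is rarely small, so that it can cancel when the posterior is normalized.

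**Lemma 3.2.** *We have $\mathbb ER(B)=1$, and the following hold.*

*(a) If $\|B\|_F^2,\|B'\|_F^2\le r/8$, then $\|R(B)\|_{L^2}\le C$ and*

$$
\|R(B)-R(B')\|_{L^2}\le C\|B-B'\|_F/\sqrt r.
$$

*(b) If $\operatorname{tr}B\le c_0r$, then $\mathbb P(R(B)\le x)\le Cx^3+Ce^{-cr}$ for all $x>0$.*

*(c) Let $V$ be the row space of $G$, and let $\Sigma\succ0$. Then $\mathbb E[R(I-s^2\Sigma^{-1})\mid V]$ is the same for all $s$ with $0\prec s^2I\preceq\Sigma$.*

*Proof.* (a) Put $\Delta=B'-B$ and $B_\tau=B+\tau\Delta$ for $0\le\tau\le1$. By Lemma 3.1,

$$
\mathbb ER(B_\tau)R(B_{\tau'})=\mathbb E_tf(\tau,\tau'),\qquad f(\tau,\tau')=\det(I-t^2B_\tau B_{\tau'})^{-1/2}.
$$

The bound on $\|R(B)\|_{L^2}$ follows from (2.3) and (2.4).

The covariance is smooth, so $\tau\mapsto R(B_\tau)$ is continuously differentiable in $L^2$. With $Q=(I-t^2B_\tau^2)^{-1}$, differentiation at $\tau'=\tau$ gives

$$
\begin{aligned}
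\partial_\tau\partial_{\tau'}f&=f\Big[\frac{t^2}2\operatorname{tr}(Q\Delta Q\Delta)+\frac{t^4}4(\operatorname{tr}QB_\tau\Delta)^2\Big]\\
&\le(1-t^2)^{-r/16-2}\,(t^2+rt^4)\,\|\Delta\|_F^2.
\end{aligned}
$$

By Cauchy–Schwarz and (2.3), $\|\partial_\tau R(B_\tau)\|_{L^2}^2\le C\|\Delta\|_F^2/r$. Integrating over $\tau$ proves (a).

(b) Let $\mathcal G$ be the set of matrices $G$ with $\|B^{1/2}(S^\top S-I)B^{1/2}\|\le1/8$. We first show that

$$
\|\nabla_G\log R(B)\|_F\le1\qquad\text{on }\mathcal G.\tag{3.4}
$$

The gradient is $-UGK$, where $U$ is the mean of $uu^\top$ under the law on the sphere with density proportional to $\exp(-u^\top GKG^\top u/2)$. Work in an eigenbasis of $GKG^\top$, with eigenvalues $\lambda_j$. By sign symmetry, $U$ is diagonal.

On $\mathcal G$, the matrix $W=K^{1/2}S^\top SK^{1/2}$ satisfies

$$
-\tfrac18(I+K)\preceq W-K\preceq\tfrac18(I+K).
$$

At most $11c_0r$ eigenvalues of $K$ exceed $1/10$. On the span of the other eigenvectors, the Rayleigh quotient of $W$ is at most $1/4$. Hence at most $11c_0r$ of the $\lambda_j$ exceed $r/4$.

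Fix $j$, and choose $n\ge r/2+2$ other indices whose eigenvalues are at most $r/4$. Condition on the direction of the subvector of $u$ with these indices, and on all remaining coordinates except $u_j$. The conditional density of $u_j$ is proportional to

$$
(\varrho^2-x^2)_+^{(n-2)/2}\,e^{-(\lambda_j-a)x^2/2}
$$

for some $\varrho\le1$ and $0\le a\le r/4$. Its ratio to the centered normal density with precision $\lambda_j+r/4$ is nonincreasing in $|x|$. Therefore $U_{jj}\le(\lambda_j+r/4)^{-1}$, and

$$
\|UGK\|_F^2\le16\|(rI+GKG^\top)^{-1}GK\|_F^2=\frac{16}r\operatorname{tr}\big(KW(I+W)^{-2}\big).
$$

Since $W(I+W)^{-2}\preceq(I+W)^{-1}\preceq\frac87(I+K)^{-1}$, this is at most $19\operatorname{tr}B/r$. This proves (3.4).

We now use the Maurey–Pisier rotation argument [21]. Let $G'$ be an independent sketch, and let $R,R'$ be the values of (3.3) at $G,G'$. Put

$$
G_\varphi=G\cos\varphi+G'\sin\varphi,\qquad D_\varphi=B^{1/2}(G_\varphi^\top G_\varphi/r-I)B^{1/2}.
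$$

Then

$$
D_\varphi=\cos^2\!\varphi\,D_0+\sin^2\!\varphi\,D_{\pi/2}+\sin\varphi\cos\varphi\,(2D_{\pi/4}-D_0-D_{\pi/2}).
$$

Let $\mathcal F$ be the event that the whole path $G_\varphi$, $0\le\varphi\le\pi/2$, lies in $\mathcal G$. Applying (2.1) at three angles gives $\mathbb P(\mathcal F)\ge1-3e^{-cr}$.

For each $\varphi$, the matrices $G_\varphi$ and $\partial_\varphi G_\varphi$ are independent sketches. Jensen's inequality and (3.4) give

$$
\mathbb E\big[(R'/R)^3\mathbf 1_{\mathcal F}\big]\le\frac2\pi\int_0^{\pi/2}\mathbb E\Big[\mathbf 1_{\mathcal G}(G_\varphi)\,e^{\frac{3\pi}2\langle\nabla\log R(G_\varphi),\,\partial_\varphi G_\varphi\rangle}\Big]d\varphi\le C.
$$

Thus $\mathbb P(R\le x)\,\mathbb P(R'\ge1/2)\le Cx^3+3e^{-cr}$. By (a) and the Paley–Zygmund inequality, $\mathbb P(R'\ge1/2)\ge c$. This proves (b).

(c) Fix $u$. Conditionally on $V$, the vector $G^\top u$ has a uniform direction $g$ in $V$, and its squared length is an independent $\chi_q^2$ variable. Here $K=\Sigma/s^2-I$. Integrating over the length in (3.3) gives

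$$
\mathbb E[R(I-s^2\Sigma^{-1})\mid V]=(\det\Sigma)^{1/2}\,\mathbb E_g(g^\top\Sigma g)^{-q/2},
$$

which does not involve $s$. $\square$

### 3.3. The quadratic term

We next bound the effect of an inexact anchor. Let $\mathcal E=\mathcal E(b,B)$ be the event that

$$
\big||Sv|^2-|v|^2\big|\le\eta\,(|b|^2+|\zeta|^2)\qquad\text{for all }v=b+B^{1/2}\zeta,\ \zeta\in\mathbb R^q.
$$

If $\operatorname{tr}B\le32c_0r$, then $\mathbb P(\mathcal E)\ge1-e^{-cr}$. This follows from (2.1) with $Y=[B^{1/2},\,b/|b|]$, where the last column is omitted if $b=0$.

**Lemma 3.3.** *If $\operatorname{tr}B\le32c_0r$ and $|b|^2\le4\sqrt r$, then*

$$
\big\|(\hat R(b,B)-R(B))\mathbf 1_{\mathcal E}\big\|_{L^2}\le C|b|^2/\sqrt r+Ce^{-cr}.
$$

*Proof.* Let $\mathcal D=\{v:|v|^2\le r/64\}$, $\nu_b=\mathcal N(b,B)$ and $\nu=\nu_b-\nu_0$. Then $\hat R-R=I_1+I_2-I_3+I_4$, where

$$
I_1=\int_{\mathcal D^c}e^{|v|^2/2}\omega(Gv)\,d\nu_b,\qquad I_2=\int_{\mathcal D}e^{|v|^2/2}(\omega-\Omega)(Gv)\,d\nu_b,
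$$

$$
I_3=\mathcal R[\nu_0|_{\mathcal D^c}],\qquad I_4=\mathcal R[\nu|_{\mathcal D}].
$$

By (3.1), with $v=b+B^{1/2}\zeta$,

$$
0\le I_1\le e^{-r/512}\,(2\pi)^{-q/2}\int\exp\big(-\tfrac12|\zeta|^2+\tfrac58|v|^2-\tfrac12|Sv|^2\big)\,d\zeta.
$$

On $\mathcal E$, the exponent in the integral is at most $|b|^2$. Its Hessian is $-(I-H)$, where $H=B^{1/2}(\frac54I-S^\top S)B^{1/2}$ satisfies both $H\preceq\frac12I$ and $H\preceq\frac54B$. Hence $\det(I-H)^{-1/2}\le e^{5\operatorname{tr}B/4}$, and

$$
I_1\le e^{-r/512+40c_0r+4\sqrt r}\le e^{-cr}\qquad\text{on }\mathcal E.
$$

For $v\in\mathcal D$, the difference $(\omega-\Omega)(Gv)$ is bounded by one. It vanishes unless $|Gv|>r/2-1$, which has probability at most $\mathbb P(\chi_r^2>8r)\le e^{-r}$. Minkowski's inequality gives $\|I_2\|_{L^2}\le e^{r/128-r/2}$.

For $I_3$ and $I_4$ we use Lemma 3.1. The range $|t|>1/4$ has probability at most $2e^{-r/32}$. It contributes at most $8e^{-r/64}$ to $\mathbb EI_4^2$. For $I_3$, the double integral is at most $\det(I-t^2B^2)^{-1/2}$. So this range contributes at most $Ce^{-cr}$ to $\mathbb EI_3^2$, by (2.3), (2.4) and Cauchy–Schwarz.

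For $|t|\le1/4$ we have $\cosh(t\langle v,v'\rangle)\le e^{(|v|^2+|v'|^2)/8}$. By (2.2), the integral of this kernel outside $\mathcal D\times\mathcal D$, with respect to $(\nu_b+\nu_0)^{\otimes2}$, is at most

$$
4e^{-r/512+\operatorname{tr}B+|b|^2}\le Ce^{-cr}.
$$

Thus $\mathbb EI_3^2\le Ce^{-cr}$, and

$$
\mathbb EI_4^2\le Ce^{-cr}+\mathbb E_t\Big[\mathbf 1\{|t|\le\tfrac14\}\iint\cosh(t\langle v,v'\rangle)\,d\nu\,d\nu\Big].
$$

Put $Q=(I-t^2B^2)^{-1}$, $a_1=b^\top Qb$ and $a_2=b^\top BQb$. Gaussian integration evaluates the last double integral as

$$
(\det Q)^{1/2}\Big[e^{t^2a_2}\big(\cosh(ta_1)-1\big)+\big(e^{t^2a_2/2}-1\big)^2\Big].
$$

For $|t|\le1/4$ we have $0\le a_2\le a_1\le\frac{16}{15}|b|^2$. The bracket is therefore at most $Ct^2|b|^4e^{2|t||b|^2}$. Hölder's inequality with three equal exponents, together with (2.3), (2.4) and $|b|^2\le4\sqrt r$, bounds the expectation by $C|b|^4/r$. $\square$

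### 3.4. The sketched MAP point

Lemma 3.3 needs an anchor close to $w_\theta$. To find one we use a rougher score, which remains useful when the anchor is far away. Write $m=\mu_\theta+\Gamma_\theta^{1/2}x$, and maximize the strictly concave quadratic

$$
\Phi(x)=\log L(m)-\tfrac12|Sv|^2-\tfrac12\|x\|_X^2.
$$

Let $\tilde m_\theta$ and $\tilde v_\theta$ be the values of $m$ and $v$ at the maximizer. Define the score

$$
\tilde p_\theta(w)=e^{\max\Phi}\;\mathbb E_u\exp\big(-\tfrac12u^\top GK_\theta G^\top u\big).
$$

The quantities $\tilde m_\theta$, $S\tilde v_\theta$ and $\tilde p_\theta(w)$ require only $GA$ and $A^*w$.

Suppose that $|Sv|$ is replaced by $|v|$ in $\Phi$. The maximum is then $\log p_\theta+\frac12\log\det(I+K_\theta)$, attained where $v=b_\theta$. The Hessian is $-(I+F^*F)$, where $F=\sigma_\theta^{-1}A\Gamma_\theta^{1/2}$. Since $F(I+F^*F)^{-1}F^*=B_\theta$, whitening around this maximizer gives

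$$
\tilde p_\theta(w)=p_\theta\,R(B_\theta)\,e^{\frac12\max\phi},\qquad\phi(\zeta)=-|\zeta|^2+|v|^2-|Sv|^2,\qquad v=b_\theta+B_\theta^{1/2}\zeta.\tag{3.5}
$$

If $\tilde\zeta$ maximizes $\phi$, then $\tilde v_\theta=b_\theta+B_\theta^{1/2}\tilde\zeta$. Equivalently,

$$
\sigma_\theta^{-2}(y-A\tilde m_\theta)=w_\theta-\sigma_\theta^{-1}B_\theta^{1/2}\tilde\zeta.\tag{3.6}
$$

On $\mathcal E(b_\theta,B_\theta)$, the inequality $\phi(\tilde\zeta)\ge\phi(0)$ gives $|\tilde\zeta|^2\le3\eta|b_\theta|^2$. It follows that

$$
\tfrac12|b_\theta|^2\le|S\tilde v_\theta|^2\le2|b_\theta|^2.\tag{3.7}
$$

So the sketch also detects whether the anchor is close to $w_\theta$.

## 4. Amortized approximation of $\Pi^y$

We now combine these estimates, bound the error of the resulting algorithm, and prove the lower bound.

### 4.1. The algorithm

**Stage 1: noise level.** Compute the first $r$ rows of $A$. Draw $\theta_0$ from the exact hyperparameter posterior given the first $r$ entries of $y$.

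**Stage 2: anchor.** Draw a sketch $G$ and compute $GA$. Independently draw $\theta_1,\dots,\theta_N$ from $\Pi$, where $N=\lfloor e^{\sqrt r}\rfloor$. Retain the indices $j$ for which $\theta_j$ passes the screening and $1/2\le\sigma_{\theta_j}/\sigma_{\theta_0}\le2$.

Starting from $w=0$, repeat the following $\lceil\log_2q\rceil$ times:

1. Choose a retained index $j$ that maximizes $j^{-4}\tilde p_{\theta_j}(w)$.
2. Replace $w$ by $\sigma_{\theta_j}^{-2}(y-A\tilde m_{\theta_j})$, and compute $A^*w$.

Let $\Lambda$ be the maximum of $j^{-4}\tilde p_{\theta_j}(w)$ over retained indices at the final anchor. Set $M=e^{3\sqrt r}\Lambda$.

**Stage 3: posterior.** Keep the anchor, draw a fresh sketch $G$, and compute $GA$. For every $\theta$, set

$$
h_\theta=\min(\hat p_\theta,M)\;\mathbf 1\big\{\tilde d_\theta\le2c_0r,\ \ |S\tilde v_\theta|^2\le2\sqrt r\big\}.
$$

Let $\bar h_\theta=\mathbb E[h_\theta\mid V]$ be the average over sketches with the same row space $V$, with everything else held fixed. Return

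$$
\hat\Pi(d\theta)\propto\bar h_\theta\,\Pi(d\theta).
$$

The averaging needs no solves. Any matrix with row space $V$ has the form $OG$ with $O\in\mathbb R^{r\times r}$, and $(OG)A=O(GA)$. If no index is retained, or if the final normalizing constant is zero, the algorithm returns $\Pi$. In total it uses at most $3r+2\lceil\log_2q\rceil$ solves.

### 4.2. Accuracy of the anchor

Put

$$
\alpha=\Pi\{d_\theta>c_0r\},\qquad\varepsilon_r=\frac{1+J}{\sqrt r}+\alpha,\qquad\mathcal H=\Big\{\theta:d_\theta\le c_0r,\ \ \tfrac12\le\frac{\sigma_\theta}{\sigma_{\theta_0}}\le2\Big\}.
$$

**Lemma 4.1.** *We have $\mathbb E\,\Pi^y(\mathcal H^c)\le C\varepsilon_r$. Moreover, there are an event $\mathcal A$ and a random variable $Z\ge1$, neither depending on the sketch of Stage 3, such that*

$$
\mathbb P(\mathcal A^c)\le C\varepsilon_r,\qquad\mathbb E[Z\mathbf 1_{\mathcal A}]\le C(1+J).
$$

*On $\mathcal A$, we have $\theta_*\in\mathcal H$, and the output of Stage 2 satisfies*

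$$
\sigma_*^2|w-w_*|^2+|\log(\Lambda/p)|\le Z\le\sqrt r.\tag{4.1}
$$

*Proof.* We first consider Stage 1. The model that keeps only the first $r$ observations has mutual information at most $J$. By interlacing, its effective dimensions are at most $d_\theta$.

Take two hyperparameters with effective dimension at most $c_0r$ and noise levels $\sigma'>2\sigma$. Their covariances in the reduced model satisfy

$$
\sigma^2\operatorname{tr}(\Sigma^{-1}-\Sigma'^{-1})\ge r-c_0r-r/4\ge r/2.
$$

Their distance $\rho$ in that model is therefore at least $r/4$. By (2.6) and Markov's inequality,

$$
\mathbb P(\theta_*\notin\mathcal H)\le256J/r+2\alpha.
$$

Since $\theta_0$ and $\theta_*$ are independent given $y$, the left side equals $\mathbb E\,\Pi^y(\mathcal H^c)$. This proves the first claim.

Next we define $Z$ and $\mathcal A$. For the analysis, extend the candidates to an infinite independent sequence. Abbreviate the subscript $\theta_j$ to $j$, and put $R_j=R(B_j)$. By (2.5) and $\mathbb E_GR_j^{1/2}\le1$, the variable

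$$
\Xi=\sum_{j\ge1}j^{-2}\,(R_jp_j/p_*)^{1/2}\,e^{\rho(\theta_j,\theta_*)/64}
$$

has mean at most $2$.

On the event $\{\theta_*\in\mathcal H\}$, let $k\ge1$ be the first index with $\theta_k\in\mathcal H$ and $p_k\ge p_*$. Given $(y,\theta_0,\theta_*)$, this index is geometric with success probability $f(\theta_*)$, where

$$
f(\theta)=\Pi\{\theta'\in\mathcal H:p_{\theta'}\ge p_\theta\}.
$$

We have $\Pi\{\theta\in\mathcal H:f(\theta)\le x\}\le x$, and so $\int_{\mathcal H}f^{-1/2}d\Pi\le2$. Given $(y,\theta_0)$, the density of $\theta_*$ with respect to $\Pi$ is $e^{\ell_\theta}$. Hence

$$
\mathbb E\big[\mathbf 1_{\mathcal H}(\theta_*)\,k^{1/2}e^{-\ell_*}\big]\le2.
$$

Because $\log k\le2|\ell_*|+2k^{1/2}e^{-\ell_*}$, it follows that $\mathbb E[\mathbf 1_{\mathcal H}(\theta_*)\log k]\le C(1+J)$.

On $\{\theta_*\in\mathcal H\}$, set

$$
Z_0=1+(\log\Xi)_++\log k+(-\log R_k)_++|\ell_*|+\sigma_*^2|w_*|^2/q,
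$$

and set $Z_0=1$ elsewhere. The index $k$ does not depend on $G$, so Lemma 3.2(b) applies to $R_k$. Also, $\mathbb E\sigma_*^2|w_*|^2=\mathbb E\operatorname{tr}(\sigma_*^2\Sigma_*^{-1})\le q$. Therefore

$$
\mathbb E\min(Z_0,\sqrt r)\le C(1+J).\tag{4.2}
$$

Let $Z=C_1Z_0$, where the universal constant $C_1\ge1$ is chosen at the end.

The anchors depend on $G$, so we need a sketching bound that covers all of them. Consider the ellipsoids $\{B_j^{1/2}\zeta:|\zeta|\le1\}$ for $j\le N$ with $d_j\le32c_0r$. Consider also the unit vectors in the directions $\pm w_*$ and $\pm(w_j-w_*)$ for $j\le N$, whenever these are nonzero. Let $\mathcal K$ be the convex hull of all these sets, and let $\|\cdot\|_{\mathcal K}$ be the norm on its span with unit ball $\mathcal K$. Then $|a|\le\|a\|_{\mathcal K}$.

The set $\mathcal K$ is independent of $G$. Apply (2.1) to each pair of generating sets, and use bilinearity. With probability at least $1-CN^2e^{-cr}$,

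$$
\big||Sa|^2-|a|^2\big|\le\eta\|a\|_{\mathcal K}^2\qquad\text{for all }a\in\operatorname{span}\mathcal K.\tag{4.3}
$$

Let $\mathcal A$ be the event that $\theta_*\in\mathcal H$, that $Z\le\sqrt r$, that (4.3) holds, and that neither screening error of Lemma 2.1 occurs for any $j\le N$. The bounds on $\mathbb P(\mathcal A^c)$ and $\mathbb E[Z\mathbf 1_{\mathcal A}]$ follow from (4.2) and $N\le e^{\sqrt r}$.

It remains to prove (4.1) on $\mathcal A$. There $k\le N$, and $k$ is retained. Every retained $j$ has $d_j\le32c_0r$ and $1/4\le\sigma_j/\sigma_*\le4$.

Put $\Delta_j=\sigma_*|w_j-w_*|$. For retained $j$ we have $\rho(\theta_j,\theta_*)\ge\Delta_j^2/16$. The definition of $\Xi$ then gives

$$
\log(j^{-4}R_jp_j/p_*)\le2Z_0-\Delta_j^2/512.\tag{4.4}
$$

For $j=k$ the left side is at least $-4Z_0$. Hence $\Delta_k^2\le CZ_0$.

Let $w$ be the current anchor, and put $\beta=\sigma_*\|w-w_*\|_{\mathcal K}$. Initially $\beta^2\le qZ_0$. For retained $j$ we have $\|b_j\|_{\mathcal K}\le4(\beta+\Delta_j)$. By (4.3), the function $\phi$ in (3.5) satisfies

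$$
\big|\phi(\zeta)+|\zeta|^2\big|\le64\eta(\beta^2+\Delta_j^2)+2\eta|\zeta|^2.
$$

Consequently,

$$
|\max\phi|\le64\eta(\beta^2+\Delta_j^2),\qquad|\tilde\zeta|^2\le256\eta(\beta^2+\Delta_j^2).\tag{4.5}
$$

Now let $j$ be the selected index, and compare its score with that of $k$. By (3.5), (4.4) and (4.5),

$$
-CZ_0-32\eta\beta^2\le\log\frac{j^{-4}\tilde p_j(w)}{p_*}\le2Z_0+32\eta\beta^2-\frac{\Delta_j^2}{1024}.\tag{4.6}
$$

With $\eta=2^{-20}$, this gives $\Delta_j^2\le CZ_0+\beta^2/16$. By (3.6) and (4.5), the next value $\beta_+$ of $\beta$ satisfies

$$
\beta_+^2\le(\Delta_j+4|\tilde\zeta|)^2\le CZ_0+\beta^2/2.
$$

After $\lceil\log_2q\rceil$ updates, $\beta^2\le CZ_0$. At the final anchor, (4.6) gives $|\log(\Lambda/p_*)|\le CZ_0$. Since $|\log(p_*/p)|\le Z_0$, we obtain (4.1) for a sufficiently large $C_1$. $\square$

### 4.3. Approximation error

We can now bound the error of the returned distribution.

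**Theorem 4.2.** *There are universal constants $C,c_0>0$ with the following property. For every integer $r\ge1$ there is a randomized algorithm that, for every model (1.1), uses at most $3r+2\lceil\log_2q\rceil$ solves and satisfies*

$$
\mathbb E\|\hat\Pi-\Pi^y\|_{\rm TV}\le C\Big(\frac{1+J}{\sqrt r}+\Pi\{\theta:d_\theta>c_0r\}\Big).
$$

*Proof.* If $r\ge q$, compute $A$ exactly with $q$ adjoint solves. If $r$ is below a universal constant, the bound holds after enlarging $C$. Otherwise use the algorithm of Section 4.1.

Condition on everything except the sketch of Stage 3, and suppose that $\mathcal A$ holds. Until the last paragraph, expectations are over this sketch. By (4.1),

$$
e^{2\sqrt r}p\le M\le e^{4\sqrt r}p.\tag{4.7}
$$

Write $\rho_\theta=\rho(\theta,\theta_*)$. Noise levels in $\mathcal H$ differ by a factor of at most four, so

$$
|b_\theta|^2\le32(Z+\rho_\theta)\qquad\text{for }\theta\in\mathcal H.\tag{4.8}
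$$

Put

$$
R_\theta=R(B_\theta),\qquad\bar R_\theta=\mathbb E[R_\theta\mid V],\qquad\Psi=\bar R_*^{-1}\,\mathbf 1\{\bar R_*\ge1/r\}.
$$

The conditional Markov inequality gives $\mathbb P(\bar R_*\le x)\le2\,\mathbb P(R_*\le2x)$. Lemma 3.2(b) then yields

$$
\mathbb P(\bar R_*<1/r)\le C/r,\qquad0\le\Psi\le r,\qquad\|\Psi\|_{L^2}\le C.\tag{4.9}
$$

If $f\ge0$ and $g$ is a probability density, then the total variation distance between $f/\int f$ and $g$ is at most $\int|f-g|$. Applying this with $f=\bar h_\theta/(p\bar R_*)$ gives

$$
\|\hat\Pi-\Pi^y\|_{\rm TV}\le\mathbf 1\{\bar R_*<1/r\}+\frac1p\int\Psi\,|\bar h_\theta-p_\theta\bar R_*|\,d\Pi.\tag{4.10}
$$

This also holds when $\int\bar h_\theta\,d\Pi=0$, because the right side is then one. We bound the integrand in two ways.

*A bound for every $\theta$.* If $d_\theta>32c_0r$, then $h_\theta=0$ except with probability $e^{-cr}$, by Lemma 2.1. Otherwise the event $\mathcal E_\theta=\mathcal E(b_\theta,B_\theta)$ has probability at least $1-e^{-cr}$.

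In the latter case, if $|b_\theta|^2>4\sqrt r$, then $h_\theta=0$ on $\mathcal E_\theta$, by (3.7). If $|b_\theta|^2\le4\sqrt r$, then (3.2) and Lemmas 3.2(a) and 3.3 give $\|h_\theta\mathbf 1_{\mathcal E_\theta}\|_{L^2}\le Cp_\theta$.

Always $h_\theta\le M$. Moreover, $\Psi$ depends only on $V$, and $\Psi\bar R_*\le1$. By (4.9),

$$
\mathbb E\big[\Psi\,|\bar h_\theta-p_\theta\bar R_*|\big]\le Cp_\theta+CrMe^{-cr}.\tag{4.11}
$$

*A sharper bound for typical $\theta$.* Let

$$
\mathcal T=\big\{\theta\in\mathcal H:\max(|b_\theta|^2,\rho_\theta,\ell_\theta)\le\sqrt r\big\},
$$

and fix $\theta\in\mathcal T$. Let $\mathcal B_\theta$ be the event that $\mathcal E_\theta$ fails or that $\theta$ fails the screening. Then $\mathbb P(\mathcal B_\theta)\le2e^{-cr}$.

Outside $\mathcal B_\theta$ we have $h_\theta=\min(\hat p_\theta,M)$, by (3.7). Also $M\ge e^{\sqrt r}p_\theta$, by (4.7). Thus

$$
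|h_\theta-p_\theta R_\theta|\le p_\theta\,|\hat R(b_\theta,B_\theta)-R_\theta|\,\mathbf 1_{\mathcal E_\theta}+p_\theta\,(R_\theta-e^{\sqrt r})_++(M+p_\theta R_\theta)\mathbf 1_{\mathcal B_\theta}.
$$

Multiply by $\Psi$ and take expectations. For the first term, use Cauchy–Schwarz and Lemma 3.3. For the other two, use $\Psi\le r$ and $\mathbb ER_\theta^2\le C$. Conditional Jensen then gives

$$
\mathbb E\big[\Psi\,|\bar h_\theta-p_\theta\bar R_\theta|\big]\le Cp_\theta\,\frac{1+|b_\theta|^2}{\sqrt r}+CrMe^{-cr}.\tag{4.12}
$$

Next let $s=\min(\sigma_\theta,\sigma_*)$, and consider the matrices $I-s^2\Sigma_\theta^{-1}$ and $I-s^2\Sigma_*^{-1}$. One of them is $B_\theta$ or $B_*$, and so has squared Frobenius norm at most $c_0r$. Their difference has squared Frobenius norm at most $\rho_\theta\le\sqrt r$. Both therefore satisfy the hypothesis of Lemma 3.2(a). By that lemma and Lemma 3.2(c),

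$$
\mathbb E\big[\Psi\,|\bar R_\theta-\bar R_*|\big]\le C\|\bar R_\theta-\bar R_*\|_{L^2}\le C\sqrt{\rho_\theta/r}.\tag{4.13}
$$

*Conclusion.* In (4.10), use (4.12) and (4.13) on $\mathcal T$, and use (4.11) elsewhere. By (4.7), $rMe^{-cr}/p\le C/r$. By (4.8) and Markov's inequality,

$$
\Pi^y(\mathcal T^c)\le\Pi^y(\mathcal H^c)+\frac C{\sqrt r}\int\big(Z+\rho_\theta+|\ell_\theta|\big)\,d\Pi^y.
$$

Hence, on $\mathcal A$, the conditional expected error is at most

$$
C\,\Pi^y(\mathcal H^c)+\frac C{\sqrt r}\int\big(Z+\rho_\theta+|\ell_\theta|\big)\,d\Pi^y.
$$

Outside $\mathcal A$ the error is at most one. Take the full expectation and apply Lemma 4.1, (2.6), and $\mathbb E\int|\ell_\theta|\,d\Pi^y=\mathbb E|\ell_*|\le J+2$. The result is $C\varepsilon_r$. $\square$

### 4.4. Lower bound

Both leading terms in the cost are necessary, even when the noise level is known.

**Theorem 4.3.** *There is a universal $c>0$ with the following property. Let $d\ge1$, $J_0\ge1$ and $0<\varepsilon\le10^{-4}$. Suppose that a randomized adaptive algorithm uses at most $k$ solves and has error at most $\varepsilon$ on every model (1.1) with*

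$$
\sigma_\theta\equiv1,\qquad\sup_\theta d_\theta\le d,\qquad J\le J_0,\qquad q\le d+J_0^2/\varepsilon^2.
$$

*Then $k\ge c\,(d+J_0^2/\varepsilon^2)$.*

*Proof.* We treat the two terms separately.

*The information term.* Let $q$ be the largest even integer not exceeding $(J_0/(300\varepsilon))^2$. Then $q\ge1000J_0^2$. Suppose that $k\le q/2-1$.

Let $\theta$ be uniform on $\{1,\dots,N\}$, and take $X=\mathbb R^N$, $\mu_\theta=e_\theta$ and $\Gamma_\theta=0$. Draw the columns of $A$ independently from $\mathcal N(0,(J_0/q)I)$. We will let $N\to\infty$. Comparison with $\mathcal N(0,I)$ gives $J\le\|A\|_F^2/(2N)$, which tends to $J_0/2$. So the model is admissible with probability tending to one.

Reveal $\theta_*$, $z$ and the random seed. Generate $y$ with one forward query, query $A^*y$, and run the algorithm. Then add adjoint queries until their span $\mathcal U$ has dimension $q/2$. Let $\mathcal V$ be the span of the forward queries, and write $P$ for orthogonal projections.

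Let $\tilde A$ be an independent copy of $A$. By rotational invariance and induction on the queries, the conditional law of $P_{\mathcal U^\perp}AP_{\mathcal V^\perp}$ given the transcript is that of $P_{\mathcal U^\perp}\tilde AP_{\mathcal V^\perp}$. The rest of $A$ is determined by the transcript. Hence

$$
A'=A+P_{\mathcal U^\perp}(\tilde A-A)P_{\mathcal V^\perp}
$$

has the same conditional law as $A$. By the triangle inequality, the error averaged over $A$ is at least $\frac12\mathbb E\|\Pi_A^y-\Pi_{A'}^y\|_{\rm TV}$.

Orthonormalize the forward queries in order. The component of each answer orthogonal to the earlier adjoint queries has expected squared norm at most $J_0$. So $\mathbb E\|P_{\mathcal U^\perp}AP_{\mathcal V}\|_F^2\le qJ_0$, and the same holds for $\tilde A$. Therefore $A''=P_{\mathcal U}A+P_{\mathcal U^\perp}\tilde A$ satisfies

$$
\mathbb E\|A'-A''\|_F^2\le4qJ_0,
$$

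uniformly in $N$.

The posterior weight of a column $a$ is proportional to $e^{-|y-a|^2/2}$, which is bounded and Lipschitz in $a$. Replacing $A'$ by $A''$ thus changes the weights by $O(N^{-1/2})$ on average. The uniform law of large numbers applies to the column pairs of $(A,\tilde A)$, uniformly over $\mathcal U$ and over $y$ in compact sets. The law of $y$ does not depend on $N$. Since $y\in\mathcal U$, each weight factors over $\mathcal U$ and $\mathcal U^\perp$. It follows that, in probability,

$$
\|\Pi_A^y-\Pi_{A'}^y\|_{\rm TV}\longrightarrow\tfrac12\mathbb E|f(\xi)-f(\xi')|\ge\tfrac12\mathbb E|f(\xi)-1|.
$$

Here $\xi,\xi'$ are independent $\mathcal N(0,(J_0/q)I_{q/2})$ vectors, and $f(\xi)=e^{-|\xi|^2/2}/\mathbb Ee^{-|\xi|^2/2}$.

The last expression is the total variation distance between two centered Gaussians on $\mathbb R^{q/2}$ whose covariances have ratio $1+J_0/q$. By [9], centered Gaussians with covariances $I$ and $I+D$ are at distance at least $\frac1{100}\min(1,\|D\|_F)$. The average error is therefore at least

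$$
\frac{J_0}{200\sqrt{2q}}-o(1)\ge1.06\,\varepsilon-o(1).
$$

This is a contradiction for large $N$. Hence $k\ge q/2\ge cJ_0^2/\varepsilon^2$.

*The dimension term.* We may assume that $n=\lfloor d\rfloor\ge9$. Let $Y$ be an $n\times n$ standard Wishart matrix with $\nu\in\{n-1,n\}$ degrees of freedom. We use the Wishart reduction of [2]. In an orthonormal basis that begins with the first query direction,

$$
Y=\begin{pmatrix}a&\sqrt a\,g^\top\\ \sqrt a\,g&gg^\top+Y'\end{pmatrix}.
$$

Here $a\sim\chi_\nu^2$, $g$ is standard normal, $Y'$ is Wishart with $\nu-1$ degrees of freedom, and the three are independent. Later queries reduce to queries of $Y'$. By induction, the transcript of $k'$ products with $Y$ depends on $\nu$ only through independent variables $\chi^2_{\nu-j}$, $0\le j<k'$.

The symmetrized KL divergence between $\chi_i^2$ and $\chi_{i+1}^2$ is $\frac12[\psi(\frac{i+1}2)-\psi(\frac i2)]\le1/i$, where $\psi$ is the digamma function. If $k'\le n/9$, the divergence between the two transcript laws is at most $k'/(n-k')\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

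Now take $A=[Y,\,e_1]$, $\theta$ uniform on $\{0,1\}$, $\mu_\theta=0$ and $\Gamma_\theta=\operatorname{diag}(\lambda^2I_n,\theta\tau^2)$. Then $d_\theta\le n$ and $J\le\log2$, so the model is admissible. Generating $y$ and running the algorithm takes $k+1$ products with $Y$. If $T$ is the total variation distance between the two conditional laws of $y$, then

$$
\mathbb E_y\big|\Pi^y(\{1\})-\tfrac12\big|=T/2.
$$

If $\nu=n-1$, then $Y$ almost surely has a null vector with nonzero first entry. Projecting $y$ onto it shows that $T\to1$ as $\tau\to\infty$, uniformly in $\lambda$. If $\nu=n$, then $Y$ is invertible, and $T\to0$ as $\lambda\to\infty$ for fixed $\tau$. Choose $\tau$ and then $\lambda$ so that $\mathbb ET\ge0.9$ in the first case and $\mathbb ET\le0.1$ in the second.

The means of $|\hat\Pi(\{1\})-\frac12|$ in the two cases then differ by at least $0.4-2\varepsilon$. This statistic lies in $[0,\frac12]$, so if $k+1\le n/9$ its means differ by at most $1/8$. Hence $k+1>n/9$. Together with the first part, this proves the theorem. $\square$

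### 4.5. Comparison of computational complexity

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K_\theta$. The optimal rank-$k$ truncation at $\theta$ has log-determinant error $e_1(k,\theta)=\frac12\sum_{i>k}\log(1+\lambda_i)$. Since $\lambda/(1+\lambda)\le\min(1,\log(1+\lambda))$,

$$
d_\theta\le k+2e_1(k,\theta).
$$

Thus $d_\theta$ exceeds by at most two any rank that achieves $e_1\le1$ when $\theta$ is known. Table 1 compares the solve counts.

**Table 1.** Solves for $N$ evaluations of the hyperparameter marginal. Here $k$ and $\hat k$ are truncation ranks, $n_{\rm it}$ is a CG or Lanczos iteration count, and $n_{\rm mc}$ is the number of probes. The first three methods control errors at each evaluated $\theta$. The last controls the expected total variation error.

| Method | Solves | What determines the cost |
|---|---|---|
| Prior-preconditioned truncation [3, 26] | $O(N(k+n_{\rm it}))$ | spectrum at each $\theta$ |
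| Weakest-prior truncation [23] | $O(\hat k+Nn_{\rm it})$ | weakest prior and smallest noise level |
| Stochastic Lanczos [4, 6] | $O(Nn_{\rm mc}n_{\rm it})$ | conditioning at each $\theta$ |
| Theorem 4.2, with $d_\theta\le d$ | $O(d+(1+J)^2/\varepsilon^2+\log q)$ | $d$ and $J$ |

A single truncation cannot handle general families. For even $q$, let $A$ be a coordinate projection of rank $q/2$ on $\mathbb R^q$. Let $\theta$ be uniform on $\{1,\dots,q\}$, with $\mu_\theta=0$, $\Gamma_\theta=e_\theta e_\theta^\top$ and $\sigma_\theta=1$. Then $d_\theta\le1/2$ and $J\le1/4$, so our algorithm needs $O(\varepsilon^{-2}+\log q)$ solves.

Any truncation $0\preceq H\preceq A^*A$ of rank at most $q/8$ has at most $q/4$ diagonal entries above $1/2$. Its log-determinant error is therefore at least $\frac12\log\frac43$ on a quarter of the hyperparameter values, and zero on half of them. Normalization does not remove such an error.

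## 5. Examples

We apply Theorem 4.2 to the Matérn family used in [23] and to two extensions of the basic problem.

### 5.1. Matérn priors with unknown noise level

Let $\mathcal L\succeq0$ be a fixed self-adjoint operator with $(I+\mathcal L)^{-2}$ trace class, such as the negative Neumann Laplacian on a bounded Lipschitz domain in two or three dimensions. Take

$$
\theta=(\gamma,\delta,\sigma),\qquad\mu_\theta=0,\qquad\Gamma_\theta=\delta^{-2}(I+\gamma\mathcal L)^{-2},\qquad\sigma_\theta=\sigma.
$$

**Lemma 5.1.** *Suppose that $|\log\gamma|$, $|\log\delta|$ and $|\log\sigma|$ each have hyperprior mean at most $\kappa$. Then, for every $A$,*

$$
J\le\tfrac32\log q+3\log(1+\kappa)+C.
$$

*Proof.* Obtain $\theta^\circ$ by rounding the three logarithms to a grid of spacing $h=q^{-1/2}$. By spectral calculus,

$$
e^{-4h}\Sigma_{\theta^\circ}\preceq\Sigma_\theta\preceq e^{4h}\Sigma_{\theta^\circ}.
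$$

Hence $\mathrm{KL}(p_\theta\|p_{\theta^\circ})\le Cqh^2=C$. By the chain rule, $J$ is at most the entropy of $\theta^\circ$ plus $C$. An integer-valued variable with mean absolute value $a$ has entropy at most $\log(1+a)+C$. Apply this to the three grid indices. $\square$

Fix such a hyperprior, and choose $d$ with $\Pi\{d_\theta>d\}\le\varepsilon$. For $q\ge2$, Theorem 4.2 gives error $O(\varepsilon)$ with

$$
O\big(d+\varepsilon^{-2}\log^2q\big)
$$

solves, where the constant depends only on $\kappa$. This covers gamma and lognormal hyperpriors, which allow arbitrarily weak priors and arbitrarily small noise.

### 5.2. Quantities of interest

Let $g(m)$ be a bounded linear functional with positive prior variance for every $\theta$. Given $(\theta,g(m))$, the field $m$ is Gaussian with covariance at most $\Gamma_\theta$. We may therefore treat $(\theta,g(m))$ as the hyperparameter, and the effective dimension does not increase.

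Theorem 4.2 then applies to the joint posterior of $\theta$ and $g(m)$, with $J$ replaced by

$$
J+\frac12\,\mathbb E\log\frac{\operatorname{Var}(g(m)\mid\theta)}{\operatorname{Var}(g(m)\mid\theta,y)}.
$$

The same error bound holds for the fully marginalized posterior of $g(m)$.

### 5.3. Hyperparameters in the forward map

Suppose that $A(\theta)=\sum_{i=1}^nf_i(\theta)A_i$, with known scalar functions $f_i$. On $X^n$, take the fixed forward map $(m_1,\dots,m_n)\mapsto\sum_iA_im_i$. As the prior, take the law of $(f_1(\theta)m,\dots,f_n(\theta)m)$.

This is a model of the form (1.1) with the same $p_\theta$, $d_\theta$ and $J$. Theorem 4.2 therefore holds with $n(3r+2\lceil\log_2q\rceil)$ applications of the maps $A_i$ and their adjoints.

## 6. Conclusions and discussion

For the models (1.1), with $d,J\ge1$ and small $\varepsilon$, the worst-case number of solves needed for the hyperparameter posterior is of order $d+J^2/\varepsilon^2$, up to an additive $O(\log q)$. The two terms add because posterior draws have residuals and data precisions at expected squared distance $O(J)$. One anchor can then replace the CG solves at individual hyperparameters. The error of the sketched determinant is nearly the same across the posterior, so it cancels on normalization.

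The main practical question left open is whether a local optimizer can replace the candidate search of Stage 2 for smooth families, with the same guarantee. Bounds for misspecified data would also be useful. Finally, Section 5.3 needs a finite separable expansion of the forward map, and the cost of general dependence on PDE coefficients is not settled here.
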